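\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Identifiability in Collections of Bipartite Networks:\\ Linear Sizes without Distinct Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block models describe a collection of bipartite networks through one connectivity matrix. The existing identifiability conditions for these models require the blocks on each side to have different expected degrees. We weaken this requirement while keeping the number of nodes linear in the numbers of blocks $Q_1$ and $Q_2$. It is enough that two blocks on the same side differ in their degree, in their proportion, or in the multiset of their connectivity parameters. In particular, a matrix with distinct entries is identified from $2(Q_1+Q_2)$ nodes on each side, for all proportions and with the numbers of blocks unknown. The total number of nodes is then optimal up to a factor two, and we also find the exact number of rows needed when there are many columns. At a linear size, local identifiability holds if and only if the matrix has distinct rows and distinct columns. Finally, when blocks may be empty in some networks, we show that the existing conditions are incomplete and give a necessary and sufficient condition on the supports.
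\end{abstract}

\section{Introduction}

\paragraph{Context}
The Latent Block Model, or biSBM, groups the row nodes of a bipartite network into $Q_1$ blocks and its column nodes into $Q_2$ blocks \citep{GN}. \citet{LBD} extend it to collections of networks that share a connectivity matrix $\alpha$. In their iid-colBiSBM the block proportions are shared too. In their $\pi\rho$-colBiSBM the proportions depend on the network and may vanish. Comparing blocks across networks is meaningful only if the law of the data determines the parameters.

Their main theorem (Property~1 of that paper) addresses this question for networks with at least $2Q_2-1$ rows and $2Q_1-1$ columns. It assumes that the expected degrees of the blocks are distinct on both sides. For the $\pi\rho$-colBiSBM this is assumed in every network, and the entries of $\alpha$ must be distinct as well. Yet two groups of pollinators may visit equally many plants and prefer different ones. The degree condition excludes this situation.

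\paragraph{Our contribution}
We attach to each block a \emph{signature}, made of its proportion, its degree and the multiset of its connectivity parameters. We prove that distinct signatures give identifiability from $O(Q_1+Q_2)$ nodes, with the numbers of blocks unknown. The degree condition fails on a set of codimension one. The signature condition fails on a set of codimension $\min(Q_1,Q_2)$, which is the best possible value. At the cost of a logarithmic factor, distinct signatures on one side suffice. For local identifiability at a linear size, only the necessary condition remains: distinct rows and distinct columns.

When the entries of $\alpha$ are distinct, the degree condition can be deleted, and $2(Q_1+Q_2)$ nodes on each side are enough. With sufficiently many columns $2Q_2$ rows are enough, and this number cannot be lowered.

For the $\pi\rho$-colBiSBM, we show by an example that the earlier theorem needs a further hypothesis. We then describe all the parameters with distinct entries that have a given law, and deduce an exact criterion that involves only the supports.

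\paragraph{Related work}
The degree condition comes from \citet{CDP} and, for bipartite networks, from \citet{KBCG}. \citet{CBD} study collections of unipartite networks. \citet{AMR} prove generic identifiability for binary block models. For weighted edges they use distinct connectivity parameters, as do \citet{FLZ} in a Gaussian biSBM. Those arguments rely on the identifiability of mixtures of the emission law, which fails for binary edges.

In graph limit theory, \citet{LS} show that a unipartite model with $q$ blocks is determined by finitely many subgraph densities. The closest work to ours is that of \citet{GKP}. They obtain $4q^2-q$ nodes in general and $2q+1$ nodes under distinct degrees. Our results give linear sizes in cases where their bound is quadratic. Linear lower bounds for a related model appear in \citet{DC}.

We borrow two ideas from \citet{GKP}: forcing sampled nodes to cover all the blocks, and reading the proportions by adding nodes to a block. We save nodes by doing the forcing with determinants that share their auxiliary nodes, and by using symmetric functions of the entries instead of interpolating each entry. Moment determinants are a standard tool for mixtures \citep{Lindsay}, and encoding a multiset of vectors by a product of linear forms is the classical Chow form. Lemma~\ref{lem:span} is a case of Theorem~2 of \citet{GS}, and Lemma~\ref{lem:marg} is a known support bound \citep[see][]{Kahle}. We include their short proofs.

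\paragraph{Outline}
Section~\ref{sec:models} recalls the models and gives two motivating examples. Section~\ref{sec:id} states the results and Section~\ref{sec:disc} discusses their limits. The proofs are in Appendix~\ref{app}.

\section{Motivation and existing models}\label{sec:models}

\subsection{A single network (biSBM)}

Write $[k]=\{1,\dots,k\}$. A parameter $\theta=(\pi,\rho,\alpha)$ consists of positive probability vectors $\pi$ on $[Q_1]$ and $\rho$ on $[Q_2]$, and of a $Q_1\times Q_2$ matrix $\alpha$. In a network of size $(n_1,n_2)$, the labels $Z_1,\dots,Z_{n_1}\sim\pi$ and $W_1,\dots,W_{n_2}\sim\rho$ are independent. Given the labels, the $X_{ij}$ are independent with mean $\alpha_{Z_iW_j}$. The emission law is Bernoulli or Poisson. The \emph{degrees} of the blocks are
\[
d^1_q=\sum_r\alpha_{qr}\rho_r,\qquad d^2_r=\sum_q\pi_q\alpha_{qr}.
\]

We call $\theta$ \emph{reduced} if $\alpha$ has distinct rows and distinct columns. Merging equal rows and equal columns turns any parameter into a reduced one with the same law. A reduced $\theta$ is \emph{identifiable} at a given size if every reduced parameter with the same law, whatever its numbers of blocks, is a relabelling of $\theta$. This property passes to larger sizes. A parameter is \emph{locally identifiable} if it has a neighbourhood, among parameters with the same numbers of blocks, in which no other point has the same law.

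\subsection{Collections of networks (colBiSBM)}

Consider independent networks $X^1,\dots,X^M$ of sizes $(n_1^m,n_2^m)$. In the iid-colBiSBM they all have the same parameter $\theta$. In the $\pi\rho$-colBiSBM, network $m$ has its own proportions $\pi^m$ and $\rho^m$. Their supports $\cQ_1^m$ and $\cQ_2^m$ have cardinalities $Q_1^m$ and $Q_2^m$, and every block belongs to some support. Put
\[
\cE^m=\cQ_1^m\times\cQ_2^m,\qquad \cE=\bigcup_m\cE^m .
\]
The elements of $\cE$ are called \emph{cells}. The connectivity parameters are the $\alpha_{qr}$ with $(q,r)\in\cE$. Network $m$ follows the biSBM obtained by restricting the parameter to $\cE^m$. A relabelling is one pair of permutations applied to all the networks at once.

\subsection{Two examples}\label{ssec:examples}

\paragraph{Equal degrees}
Take uniform proportions and
\[
\alpha=\frac1{10}\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}.
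\]
The entries are distinct, but all six degrees equal $1/2$. More generally, if the difference of two rows of $\alpha$ has coordinates of both signs, then some positive $\rho$ gives these rows the same degree.

\paragraph{Ambiguous matching}
Take $M=2$, $\pi^1=\pi^2=(\frac12,\frac12)$, $\rho^1=(1,0)$ and $\rho^2=(0,1)$. The matrices
\[
\alpha=\begin{pmatrix}0.1&0.3\\0.2&0.4\end{pmatrix},\qquad
\alpha'=\begin{pmatrix}0.1&0.4\\0.2&0.3\end{pmatrix}
\]
give the same law at all sizes, and neither is a relabelling of the other. Both have distinct entries, and distinct degrees within each network. So the $\pi\rho$ part of Property~1 of \citet{LBD} needs an additional condition on the supports.

\section{Identifiability of the models}\label{sec:id}

\subsection{The iid-colBiSBM}

The \emph{profile} of row block $q$ is the multiset $\{\alpha_{q1},\dots,\alpha_{qQ_2}\}$. Its \emph{signature} is the triple formed by $\pi_q$, $d^1_q$ and the profile. Profiles and signatures of column blocks are defined symmetrically. Distinct degrees, distinct proportions and distinct entries each imply distinct signatures.

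\begin{property}\label{prop:main}
Let $\theta$ be a reduced parameter of the iid-colBiSBM, and let $(n_1,n_2)$ be the size of one of the networks. Then $\theta$ is identifiable under any one of the following conditions, or of those obtained by exchanging rows and columns.
\begin{enumerate}[label=(1.\arabic*)]
\item\label{c:sig} The row signatures are distinct, the column signatures are distinct, $n_1\ge3Q_1+5Q_2$ and $n_2\ge5Q_1+3Q_2$.
\item\label{c:prof} The row profiles are distinct, the column profiles are distinct, and $n_1,n_2\ge2(Q_1+Q_2)$.
\item\label{c:one} The row signatures are distinct and $n_1,n_2\ge(2\lfloor\log_2Q_2\rfloor+5)(Q_1+Q_2)$.
\item\label{c:thin} The entries of $\alpha$ are distinct, $n_1\ge2Q_2$ and $n_2\ge2Q_1Q_2+2$.
\end{enumerate}
\end{property}

Conditions \ref{c:prof} and \ref{c:thin} do not involve the proportions. The first example of Section~\ref{ssec:examples} is identifiable at size $(12,12)$, and also at size $(6,20)$.

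Suppose that $Q_1,Q_2\ge2$. The non-reduced parameters, which any identifiability condition must exclude, form a set of codimension $\min(Q_1,Q_2)$. Two row blocks share a signature only if one row is a permutation of the other and their proportions agree. For each permutation these are $Q_2+1$ independent linear equations, and the same count gives $Q_1+1$ for columns. The further parameters excluded by \ref{c:sig} therefore have smaller dimension than those that must be excluded.

The next statement makes no assumption on the signatures.

\begin{property}\label{prop:local}
Assume that one network satisfies $n_1\ge3Q_1+5Q_2$ and $n_2\ge5Q_1+3Q_2$.
\begin{enumerate}[label=(2.\arabic*)]
\item\label{c:multi} If $\theta$ is reduced, every reduced parameter with the same law has the same numbers of blocks and the same multisets of row and column signatures. There are finitely many such parameters.
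\item\label{c:loc} The parameter $\theta$ is locally identifiable if and only if it is reduced.
\end{enumerate}
\end{property}

\subsection{Necessary network sizes}

The classical moment obstruction for binomial mixtures \citep{Teicher} carries over to networks and shows how far these sizes are from optimal.

\begin{property}\label{prop:lower}
Consider Bernoulli emissions. For all $Q_1,Q_2$ there is a parameter $\theta$ with distinct entries and distinct degrees such that, for every $n_2$:
\begin{enumerate}[label=(3.\arabic*)]
\item\label{c:low1} if $n_1\le2Q_2-1$, a parameter with distinct entries and $Q_2+1$ column blocks has the same law;
\item\label{c:low2} if $n_1\le2Q_2-2$, then $\theta$ is not locally identifiable.
\end{enumerate}
The same holds with rows and columns exchanged.
\end{property}

The number of rows in \ref{c:thin} is thus optimal. Any general guarantee of identifiability needs $n_1+n_2\ge2(Q_1+Q_2)$. The total in \ref{c:prof} is twice this bound, and the total in \ref{c:sig} is four times this bound.

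\subsection{The $\pi\rho$-colBiSBM}

Let $\cU$ be the set of $\pi\rho$-colBiSBM parameters, with any numbers of blocks and any supports, whose connectivity parameters are distinct. A \emph{gluing} of $\cE$ is a pair $(\cR,\cC)$ of partitions of $\cE$ such that:
\begin{enumerate}[label=(G\arabic*)]
\item\label{g1} each row of each $\cE^m$ lies in one class of $\cR$, and each column of each $\cE^m$ lies in one class of $\cC$;
\item\label{g2} a class of $\cR$ and a class of $\cC$ share at most one cell.
\end{enumerate}
The rows and columns of $\cE$ form the \emph{trivial} gluing.

\begin{property}\label{prop:glue}
Let $\theta\in\cU$. Assume that each network $m$ meets the size requirement of \ref{c:prof}, of \ref{c:thin}, or of the transpose of \ref{c:thin}, computed with $(Q_1^m,Q_2^m)$. Then the elements of $\cU$ with the same law as $\theta$, taken up to relabelling, are in bijection with the gluings of $\cE$. Their numbers of blocks are the numbers of classes of the gluing.

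In particular, $\theta$ is identifiable in $\cU$ if and only if the following conditions hold, together with those obtained by exchanging rows and columns.
\begin{enumerate}[label=(4.\arabic*)]
\item\label{c:conn} For every row block $q$, any two networks containing $q$ are joined by a chain of networks containing $q$ in which consecutive networks share a column block.
\item\label{c:meet} For any two row blocks $q,q'$ there is an $r$ with $(q,r)\in\cE$ and $(q',r)\in\cE$.
\end{enumerate}
If $Q_1$ and $Q_2$ are known, \ref{c:conn} and its transpose suffice. Finally, any parameter outside $\cU$ with the same law has more connectivity parameters than $\theta$.
\end{property}

No degree condition is needed. Conditions \ref{c:conn} and \ref{c:meet} hold, for instance, when one network contains all the blocks. The second example of Section~\ref{ssec:examples} violates \ref{c:conn}.

\section{Discussion}\label{sec:disc}

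Equal degrees do not force a quadratic number of nodes. For collections with distinct connectivity parameters and networks of linear size, the only remaining obstacle is the pattern of empty blocks. It can be checked directly on the supports of a fitted model.

The results have two limits. First, our sizes exceed $(2Q_2-1,2Q_1-1)$, so the theorem of \citet{KBCG} remains the one to use for smaller networks with distinct degrees. We do not know whether distinct entries alone suffice at size $(2Q_2,2Q_1)$, or whether the logarithm in \ref{c:one} is needed. Second, when signatures are repeated on both sides, we prove finiteness and local identifiability but not uniqueness.

\begin{thebibliography}{99}\small
\bibitem[Allman et al.(2011)]{AMR} Allman, E.~S., Matias, C., and Rhodes, J.~A. (2011). Parameter identifiability in a class of random graph mixture models. \emph{J. Statist. Plann. Inference}, 141.
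\bibitem[Celisse et al.(2012)]{CDP} Celisse, A., Daudin, J.-J., and Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. \emph{Electron. J. Stat.}, 6.
\bibitem[Chabert-Liddell et al.(2024)]{CBD} Chabert-Liddell, S.-C., Barbillon, P., and Donnet, S. (2024). Learning common structures in a collection of networks. An application to food webs. \emph{Ann. Appl. Stat.}, 18.
\bibitem[Dharmawan and Chin(2026)]{DC} Dharmawan, S.~H., and Chin, P. (2026). Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.
\bibitem[Fang et al.(2026)]{FLZ} Fang, K., Liu, M., and Zhang, Q. (2026). Model-based co-clustering for censored data. arXiv:2611.01253.
\bibitem[Gordon and Schulman(2021)]{GS} Gordon, S.~L., and Schulman, L.~J. (2021). Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.
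\bibitem[Govaert and Nadif(2003)]{GN} Govaert, G., and Nadif, M. (2003). Clustering with block mixture models. \emph{Pattern Recognition}, 36.
\bibitem[Grzesik et al.(2023)]{GKP} Grzesik, A., Kr\'al', D., and Pikhurko, O. (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
\bibitem[Kahle(2008)]{Kahle} Kahle, T. (2008). Neighborliness of marginal polytopes. arXiv:0809.0786.
\bibitem[Keribin et al.(2015)]{KBCG} Keribin, C., Brault, V., Celeux, G., and Govaert, G. (2015). Estimation and selection for the latent block model on categorical data. \emph{Stat. Comput.}, 25.
\bibitem[Lacoste et al.(2025)]{LBD} Lacoste, L., Barbillon, P., and Donnet, S. (2025). Common structure discovery in collections of bipartite networks: application to pollination systems. arXiv:2512.01716.
\bibitem[Lindsay(1989)]{Lindsay} Lindsay, B.~G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17.
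\bibitem[Lov\'asz and S\'os(2008)]{LS} Lov\'asz, L., and S\'os, V.~T. (2008). Generalized quasirandom graphs. \emph{J. Combin. Theory Ser. B}, 98.
\bibitem[Teicher(1963)]{Teicher} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34.
\end{thebibliography}

\appendix
\section{Proof of the identifiability results}\label{app}

Two collections have the same law exactly when each of their networks does. In Sections~\ref{app:det} to~\ref{app:main} we therefore consider one network, and two reduced parameters $\theta$ and $\theta'$ that give it the same law.

Put $A_{ij}=\alpha_{Z_iW_j}$. A polynomial $T$ in the entries of a matrix is \emph{multi-affine} if it has degree at most one in each entry. By conditional independence, $\E\,T(X)=\E\,T(A)$ for such a polynomial. Hence $\E\,T(A)$ is the same under $\theta$ and $\theta'$. This is the only consequence of the equality of laws that we use. Polynomials in the entries are evaluated at $A$ from now on.

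\subsection{Determinants and the numbers of blocks}\label{app:det}

\begin{lemma}\label{lem:span}
Let $\theta$ be reduced and $1\le k\le Q_1$. There are subsets $S_1,\dots,S_k$ of $[k-1]$ such that the function
\[
\Delta(r_1,\dots,r_{k-1})=\det\Big(\prod_{t\in S_g}\alpha_{qr_t}\Big)_{q,g\in[k]}
\]
is not identically zero on $[Q_2]^{k-1}$.
\end{lemma}

\begin{proof}
Let $w_r=(\alpha_{qr})_{q\in[k]}$, and multiply vectors coordinatewise. Start from $V_0=\mathbb R(1,\dots,1)$ and set $V_t=V_{t-1}+w_{r_t}V_{t-1}$. If no choice of $r_t$ enlarges $V_{t-1}$, this space contains every polynomial in the $w_r$. It then equals $\mathbb R^k$, because the $k$ rows are distinct. So we can choose the $r_t$, with repetitions allowed, such that $V_{k-1}=\mathbb R^k$. This space is spanned by the products $\prod_{t\in S}w_{r_t}$ with $S\subseteq[k-1]$, and $k$ of them form a basis.
\end{proof}

For tuples of distinct row nodes $R=(i_1,\dots,i_k)$ and column nodes $J=(j_1,\dots,j_{k-1})$, define
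\[
D(R;J)=\det\Big(\prod_{t\in S_g}A_{i_fj_t}\Big)_{f,g\in[k]}.
\]
We say that $D$ is \emph{adapted} to the parameter used to choose the $S_g$. It is multi-affine and involves only the entries in $R\times J$. Under any parameter, it vanishes when two nodes of $R$ have the same label. When the labels of $R$ form a permutation of $[k]$, it equals the sign of that permutation times $\Delta(W_J)$, where $\Delta$ is computed with the parameter in force.

\begin{lemma}\label{lem:order}
If $n_1\ge2Q_1+2$ and $n_2\ge2Q_1$, then $Q_1'=Q_1$. If $n_2\ge2Q_2+2$ and $n_1\ge2Q_2$, then $Q_2'=Q_2$.
\end{lemma}

\begin{proof}
Suppose that $Q_1'\ne Q_1$. Let $k=\min(Q_1,Q_1')+1$, and adapt $D$ to the parameter with more row blocks. Take disjoint $k$-tuples $R,\tilde R$ of row nodes and disjoint $(k-1)$-tuples $J,\tilde J$ of column nodes. The product of the four determinants below is multi-affine, and
\[
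\E\big[D(R;J)D(\tilde R;J)D(R;\tilde J)D(\tilde R;\tilde J)\big]
=\E\Big[\big(\E[D(R;J)D(\tilde R;J)\mid Z]\big)^2\Big].
\]
This is zero under the parameter with fewer than $k$ row blocks. Under the other parameter, both $R$ and $\tilde R$ have labels $(1,\dots,k)$ with positive probability. The inner expectation is then $\E[\Delta(W_J)^2]>0$, a contradiction. The second claim follows by transposition.
\end{proof}

\subsection{Sampling every block once}

The next lemma replaces independent labels by random permutations of the blocks, using only linearly many additional nodes.

Let $L_1$ and $L_2$ be positive even integers. Let $\sigma_1,\dots,\sigma_{L_1}$ and $\tau_1,\dots,\tau_{L_2}$ be independent uniform permutations of $[Q_1]$ and of $[Q_2]$ respectively. A \emph{row slot} is a pair $a=(l,i)\in[L_1]\times[Q_1]$, and we write $\sigma(a)=\sigma_l(i)$. Column slots $b$ and the notation $\tau(b)$ are defined in the same way. Given a set $F$ of pairs $(a,b)$, sets $P_1,G_1$ of row slots and sets $P_2,G_2$ of column slots, put
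\begin{equation}\label{eq:mu}
\mu(\theta)=\E\Big[\prod_{(a,b)\in F}\alpha_{\sigma(a)\tau(b)}
\prod_{a\in P_1}\pi_{\sigma(a)}\prod_{a\in G_1}d^1_{\sigma(a)}
\prod_{b\in P_2}\rho_{\tau(b)}\prod_{b\in G_2}d^2_{\tau(b)}\Big].
\end{equation}

\begin{lemma}\label{lem:perm}
\begin{enumerate}[label=(\alph*)]
\item Assume that $Q_1'=Q_1$ and $Q_2'=Q_2$. Let $h=2$; if $|P_1|\le1$ and $|P_2|\le1$, one may take $h=1$ instead. Then $\mu(\theta)=\mu(\theta')$ provided that
\[
n_1\ge L_1Q_1+2h(Q_2-1)+|P_1|+|G_2|,\qquad
n_2\ge L_2Q_2+2h(Q_1-1)+|P_2|+|G_1|.
\]
\item Assume only that $Q_2'=Q_2$, $n_1\ge2Q_2$ and $n_2\ge L_2Q_2+1$. Let $Z_1,Z_2\sim\pi$ be independent of each other and of the $\tau_l$. Let $F$ be a set of pairs $(i,b)$ with $i\in\{1,2\}$, and let $|P_2|\le1$. Then
\[
\E\Big[\prod_{(i,b)\in F}\alpha_{Z_i\tau(b)}\prod_{b\in P_2}\rho_{\tau(b)}\Big]
\]
takes the same value for $\theta$ and $\theta'$.
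\end{enumerate}
\end{lemma}

\begin{proof}
(a) The size assumptions allow us to choose the following distinct nodes:
\begin{itemize}
\item a \emph{main} node for each row slot and each column slot;
\item a \emph{duplicate} node, on the same side, for each slot in $P_1$ or $P_2$;
\item a \emph{leaf} node, on the opposite side, for each slot in $G_1$ or $G_2$;
\item $2h$ auxiliary tuples $J_1,\dots,J_{2h}$ of $Q_1-1$ column nodes, and $2h$ auxiliary tuples of $Q_2-1$ row nodes.
\end{itemize}
Let $R_l$ be the tuple of main nodes of the row slots $(l,1),\dots,(l,Q_1)$. Let $R_l^*$ be obtained from $R_l$ by substituting the duplicate at each slot in $P_1$. With $D$ adapted to $\theta$ for $k=Q_1$, set
\[
T_1=\prod_{l=1}^{L_1}\prod_{t=1}^{h}D(R_l;J_t)\,D(R_l^*;J_{h+t}).
\]
Define $T_2$ in the same way with rows and columns exchanged. Let $T_0$ be the product of the entries between main nodes indexed by $F$, times the entries that join each leaf to the main node of its slot. No entry occurs in two of these factors, so $T_0T_1T_2$ is multi-affine.

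Condition on the labels of the main and duplicate nodes. Then $T_0$, $T_1$ and $T_2$ are independent, since they depend on the leaves, the auxiliary columns and the auxiliary rows respectively. In $T_0$, averaging over a leaf produces the degree of the block of its main node. Let $\varepsilon(R)$ be the sign of the labels of $R$ if they form a permutation of $[Q_1]$, and $0$ otherwise. The conditional mean of $T_1$ is
\[
\big(\E[\Delta(W_{J_1})^{L_1}]\big)^{2h}\prod_{l=1}^{L_1}\big(\varepsilon(R_l)\varepsilon(R_l^*)\big)^h .
\]
The $l$th factor of the product is the indicator that both $R_l$ and $R_l^*$ are labelled by permutations. This is clear for $h=2$. For $h=1$ the two tuples differ in at most one place, so two such permutations coincide and have the same sign.

Suppose that $R_l$ is labelled by $\sigma_l$ and has $p_l$ duplicated slots. Then $R_l^*$ is labelled by a permutation exactly when the duplicates carry the labels of the nodes they replace, in some order. This has probability $p_l!\prod_{i:(l,i)\in P_1}\pi_{\sigma_l(i)}$. Moreover, each permutation labels $R_l$ with the same probability $\prod_q\pi_q$. Treating the columns in the same way, we obtain
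\begin{equation}\label{eq:key}
\E[T_0T_1T_2]=c\,\kappa_1(\theta)\,\kappa_2(\theta)\,\mu(\theta),\qquad
\kappa_1(\theta)=\big(\E[\Delta(W_{J_1})^{L_1}]\big)^{2h}\Big(Q_1!\prod_q\pi_q\Big)^{L_1}.
\end{equation}
Here $\kappa_2$ is the analogue of $\kappa_1$ for columns, and $c$ is a product of factorials that does not depend on the parameter.

The same polynomial satisfies \eqref{eq:key} under $\theta'$, with $\theta'$ in place of $\theta$. Keeping $h$ fixed and taking all five sets empty gives $\kappa_1(\theta')\kappa_2(\theta')=\kappa_1(\theta)\kappa_2(\theta)$. This number is positive by Lemma~\ref{lem:span}, because $L_1$ and $L_2$ are even. Dividing by it gives $\mu(\theta)=\mu(\theta')$.

(b) Use two main row nodes, the main and duplicate column nodes, and two auxiliary tuples of $Q_2-1$ row nodes. This takes $2Q_2$ rows and at most $L_2Q_2+1$ columns. Form $T_0T_2$ with $h=1$. Since $T_1$ is absent, the two main rows keep independent labels of law $\pi$. The computation above shows that $\E[T_0T_2]$ is $\kappa_2$ times the stated expectation, under either parameter. Empty sets give $\kappa_2(\theta')=\kappa_2(\theta)>0$, and the claim follows.
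\end{proof}

By linearity, Lemma~\ref{lem:perm} applies to any linear combination of its monomials. The coefficients may be chosen using $\theta$, provided that the same numbers are used under $\theta'$.

\subsection{Proof of Property~\ref{prop:local}}\label{app:local}

By Lemma~\ref{lem:order}, $\theta$ and $\theta'$ have the same numbers of blocks. Let $e_c$ be the elementary symmetric polynomial of degree $c$. Encode the signature of row block $q$ by the vector
\[
u_q=\big(\pi_q^{\,s}\,(d^1_q)^{t}\,e_c(\alpha_{q1},\dots,\alpha_{qQ_2})\big)_{s,t\in\{0,1\},\ 0\le c\le Q_2}.
\]
This vector and the signature determine each other, and the coordinate $(0,0,0)$ equals $1$. By the symmetry of $e_c$, every coordinate of $u_{\sigma_l(i)}$ is a multi-affine polynomial in
\begin{equation}\label{eq:vars}
\pi_{\sigma_l(i)},\qquad d^1_{\sigma_l(i)},\qquad \alpha_{\sigma_l(i)\tau_2(1)},\ \dots,\ \alpha_{\sigma_l(i)\tau_2(Q_2)}.
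\end{equation}
Different row slots use different variables.

Take $L_1=L_2=2$ and $h=2$. For any linear form $\ell$, the product
\[
\prod_{i=1}^{Q_1}\ell(u_{\sigma_1(i)})=\prod_{q=1}^{Q_1}\ell(u_q)
\]
expands into monomials of the form used in \eqref{eq:mu}. Our sizes satisfy the requirements of Lemma~\ref{lem:perm}(a) whenever
\begin{equation}\label{eq:budget}
|P_1|,|G_1|\le Q_1\qquad\text{and}\qquad|P_2|,|G_2|\le Q_2,
\end{equation}
and these bounds hold here. Hence $\prod_q\ell(u_q)=\prod_q\ell(u'_q)$ for every $\ell$. As polynomials in the coefficients of $\ell$, both sides are products of linear factors. By unique factorization the factors agree up to order and scalars. The coordinate equal to $1$ forces the scalars to be $1$. So the multisets of row signatures agree, and the same holds for columns by symmetry.

All proportions and entries of $\theta'$ now lie in finite sets determined by $\theta$, which proves \ref{c:multi}. The reduced parameters form an open set, so a reduced $\theta$ is locally identifiable. Conversely, if two rows or two columns are equal, moving mass between the two blocks leaves the law unchanged. This proves \ref{c:loc}.\qed

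\subsection{Proof of Property~\ref{prop:main}}\label{app:main}

\paragraph{Condition \ref{c:sig}}
By Property~\ref{prop:local}, we can relabel $\theta'$ so that every block has the same signature as in $\theta$. In particular $\pi'=\pi$ and $\rho'=\rho$.

The vectors $u_q$ are distinct and share a coordinate equal to $1$, so no two are proportional. For each $q$ there is therefore a linear form $\ell_q$ that vanishes at $u_q$ and at no other $u_{q'}$. Under both parameters,
\begin{equation}\label{eq:sel}
H_{l,q}:=\frac{\prod_{i=2}^{Q_1}\ell_q(u_{\sigma_l(i)})}{\prod_{q'\ne q}\ell_q(u_{q'})}=\one\{\sigma_l(1)=q\}.
\end{equation}
We regard $H_{l,q}$ as a multi-affine polynomial in the variables \eqref{eq:vars}. The transposed construction gives a polynomial $K_r=\one\{\tau_1(1)=r\}$, in which the column profiles are read along $\sigma_2$. Then
\[
\E\big[H_{1,q}\,K_r\,\alpha_{\sigma_1(1)\tau_1(1)}\big]=\frac{\alpha_{qr}}{Q_1Q_2}.
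\]
The entries of $\alpha$ in the three factors are indexed by $(\sigma_1,\tau_2)$, $(\sigma_2,\tau_1)$ and $(\sigma_1,\tau_1)$ respectively. Row proportions and degrees occur only in the first factor, and column ones only in the second. So the product is multi-affine and its monomials satisfy \eqref{eq:budget}. Lemma~\ref{lem:perm}(a) gives $\alpha'_{qr}=\alpha_{qr}$.

\paragraph{Condition \ref{c:prof}}
Lemma~\ref{lem:order} still applies. Replace $u_q$ by
\[
v_q=\big(e_c(\alpha_{q1},\dots,\alpha_{qQ_2})\big)_{0\le c\le Q_2},
\]
and do the same for columns. In Section~\ref{app:local} and in the preceding paragraph, the sets $P_1,P_2,G_1,G_2$ are now empty, so we may take $h=1$. Those arguments match the profiles and then give $\alpha'=\alpha$ after relabelling. The proportions follow from
\[
\E[H_{1,q}\,\pi_{\sigma_1(1)}]=\pi_q/Q_1,\qquad \E[K_r\,\rho_{\tau_1(1)}]=\rho_r/Q_2,
\]
for which $h=1$ is also allowed. Each use of Lemma~\ref{lem:perm}(a) needs at most $2(Q_1+Q_2)-1$ nodes on each side.

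\paragraph{Condition \ref{c:one}}
We use the following fact.

\begin{lemma}\label{lem:marg}
Let $\nu$ be a nonzero, finitely supported signed measure on $\mathbb R^{Q_1}$. If its marginals on all sets of at most $k$ coordinates vanish, including its total mass, then $\nu$ has at least $2^{k+1}$ atoms.
\end{lemma}

\begin{proof}
The total mass is zero, so there are at least two atoms. This settles $k=0$. For $k\ge1$, choose a coordinate in which two atoms differ. Restricting $\nu$ to either of these two coordinate values gives a nonzero measure whose marginals on at most $k-1$ coordinates vanish. By induction each restriction has at least $2^k$ atoms.
\end{proof}

Put $k=\lfloor\log_2Q_2\rfloor+1$, so that $n_1,n_2\ge(2k+3)(Q_1+Q_2)$. Property~\ref{prop:local} applies. Relabel the rows of $\theta'$ so that the row signatures match. Then $\pi'=\pi$, and \eqref{eq:sel} holds under both parameters.

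Take $L_1\in\{k,k+1\}$ even, $L_2=2$ and $h=2$. For $q_1,\dots,q_k\in[Q_1]$, not necessarily distinct, and real numbers $\lambda,\lambda_0,\dots,\lambda_k$, we have
\[
\E\Big[\prod_{l=1}^kH_{l,q_l}\prod_{j=1}^{Q_2}\Big(\lambda+\lambda_0\rho_{\tau_1(j)}+\sum_{l=1}^k\lambda_l\alpha_{\sigma_l(1)\tau_1(j)}\Big)\Big]
=Q_1^{-k}\prod_{r=1}^{Q_2}\Big(\lambda+\lambda_0\rho_r+\sum_{l=1}^k\lambda_l\alpha_{q_lr}\Big).
\]
The expression inside the expectation is multi-affine. Its monomials have $|P_1|,|G_1|\le kQ_1$, $|P_2|\le Q_2$ and $G_2=\emptyset$. Lemma~\ref{lem:perm}(a) then needs at most $(2k+1)Q_1+4Q_2$ rows and $(k+4)Q_1+3Q_2$ columns, so it applies. By unique factorization, the multiset of vectors $(\rho_r,\alpha_{q_1r},\dots,\alpha_{q_kr})$, $r\in[Q_2]$, is the same for $\theta$ and $\theta'$.

It follows that the signed measure
\[
\nu=\sum_r\rho_r\,\delta_{\alpha_{\cdot r}}-\sum_r\rho'_r\,\delta_{\alpha'_{\cdot r}}
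\]
has vanishing marginals on all sets of at most $k$ coordinates. It has at most $2Q_2<2^{k+1}$ atoms, so $\nu=0$ by Lemma~\ref{lem:marg}. Both matrices have distinct columns, so their columns and column proportions agree after relabelling.

\paragraph{Condition \ref{c:thin}}
Lemma~\ref{lem:order} gives $Q_2'=Q_2$. We apply Lemma~\ref{lem:perm}(b) with $L_2=2Q_1$. Along each permutation $\tau_l$ we can read one coordinate of $v_{Z_1}$ and one coordinate of $v_{Z_2}$ without repeating a variable. In particular, every polynomial of degree at most $2Q_1$ in $v_{Z_1}$ has the same mean under both parameters.

Apply this to $v\mapsto\prod_q\|v-v_q\|^2$, whose mean under $\theta$ is zero. Each row block $z$ of $\theta'$ must have the profile of a unique row block $c(z)$ of $\theta$. Let $g_q$ be a polynomial of degree at most $Q_1-1$ with $g_q(v_{q'})=\one\{q'=q\}$. Comparing its means gives
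\begin{equation}\label{eq:mass}
\sum_{z:\,c(z)=q}\pi'_z=\pi_q>0 .
\end{equation}
Fix $z_1$ with $c(z_1)=1$, and relabel the columns of $\alpha'$ so that its row $z_1$ equals row $1$ of $\alpha$.

Now fix $q$ and $r$. Define the constants $x=\alpha_{1r}$, $y=\alpha_{qr}$ and $\beta=\prod_{r'\ne r}(\alpha_{1r'}-x)\ne0$, and put
\[
B_l=\prod_{j=2}^{Q_2}(\alpha_{Z_1\tau_l(j)}-x),\qquad
Y=g_1(v_{Z_1})\,g_q(v_{Z_2})\prod_{l=1}^2B_l\,(\alpha_{Z_2\tau_l(1)}-y).
\]
We read $g_1$ and $g_q$ along $\tau_3,\dots,\tau_{Q_1+1}$, so that $Y$ is multi-affine. If $c(z)=1$, there is a unique column $r(z)$ with $\alpha'_{z\,r(z)}=x$. Under $\theta'$ and given $Z_1=z$, we then have $B_l=\beta\,\one\{\tau_l(1)=r(z)\}$. The mean of $Y$ under $\theta'$ is therefore
\[
\frac{\beta^2}{Q_2^2}\sum_{z:\,c(z)=1}\ \sum_{z':\,c(z')=q}\pi'_z\pi'_{z'}\big(\alpha'_{z'\,r(z)}-y\big)^2 .
\]
Under $\theta$ the same computation gives zero, so every term vanishes. Since $r(z_1)=r$, we get $\alpha'_{z'r}=\alpha_{qr}$ whenever $c(z')=q$. This holds for all $r$, and $\theta'$ is reduced, so $c$ is injective. By \eqref{eq:mass} it is a bijection, and after relabelling $\alpha'=\alpha$ and $\pi'=\pi$. Finally,
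\[
\E\big[g_1(v_{Z_1})\,B_1\,\rho_{\tau_1(1)}\big]=\pi_1\beta\rho_r/Q_2
\]
gives $\rho'=\rho$.\qed

\subsection{Proof of Property~\ref{prop:lower}}

Choose $x_q,y_r\in(0,1)$ whose products $\alpha_{qr}=x_qy_r$ are distinct, and take any positive proportions. The degrees are distinct on each side. The law of a binary matrix is determined by the means of the products of its entries. If $F\subseteq[n_1]\times[n_2]$ has $a_i$ elements in row $i$ and $b_j$ elements in column $j$, then
\[
\E\prod_{(i,j)\in F}X_{ij}=\prod_i\Big(\sum_q\pi_qx_q^{a_i}\Big)\prod_j\Big(\sum_r\rho_ry_r^{b_j}\Big).
\]
So the law depends on $(\rho,y)$ only through the moments of orders $0,\dots,n_1$.

Consider the map $\Phi(\rho,y)=(\sum_r\rho_ry_r^b)_{0\le b\le2Q_2-1}$ on $\mathbb R^{2Q_2}$. Its Jacobian at our point is invertible. Indeed, a vector in its left kernel is the coefficient vector of a polynomial of degree at most $2Q_2-1$ with $Q_2$ double roots. Hence $\Phi$ is a local diffeomorphism.

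Choose $y_0\in(0,1)$ so that the products remain distinct when $y_0$ is added. For small $\eta>0$ there is a point $(\rho',y')$ near $(\rho,y)$ with $\Phi(\rho',y')=\Phi(\rho,y)-\eta\,(y_0^b)_b$. Add a column block with value $y_0$ and proportion $\eta$. The moments of orders $0,\dots,2Q_2-1$ are restored, and the moment of order $0$ says that the proportions sum to one. This proves \ref{c:low1}. Varying only the last coordinate of $\Phi$ gives a curve through $(\rho,y)$ on which the moments up to order $2Q_2-2$ are constant. This proves \ref{c:low2}. The argument is symmetric in rows and columns.\qed

\subsection{Proof of Property~\ref{prop:glue}}

\paragraph{From parameters to gluings}
Let $\theta'$ have the same law as $\theta$, and let $\cE'$ be its set of cells. The restriction of $\theta$ to $\cE^m$ has distinct entries, hence distinct profiles. By Property~\ref{prop:main}, the restriction of $\theta'$ to network $m$ becomes a relabelling of it once equal rows and columns are merged. So $\alpha$ on $\cE$ and $\alpha'$ on $\cE'$ take the same set of values. Therefore $|\cE'|\ge|\cE|$, with equality exactly when $\theta'\in\cU$. This proves the last assertion.

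Suppose that $\theta'\in\cU$. Then no merging occurs, and matching equal values defines a bijection $\cE\to\cE'$. On each $\cE^m$ it coincides with the relabelling given by Property~\ref{prop:main}, so it preserves the rows, columns and proportions of that network. Pulling back the rows and columns of $\cE'$ thus gives a gluing of $\cE$. This gluing does not change when $\theta'$ is relabelled.

\paragraph{From gluings to parameters}
Given a gluing, take the classes of $\cR$ and of $\cC$ as blocks. By \ref{g1}, each row of $\cE^m$ lies in a class of $\cR$. Two rows of $\cE^m$ lie in different classes, since otherwise their cells in a common column would contradict \ref{g2}. In network $m$, give each such class the proportion of its row, and give the other classes proportion zero. Do the same for columns. To the pair of classes containing the cell $(q,r)$ assign the value $\alpha_{qr}$, which is unambiguous by \ref{g2}.

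The resulting parameter belongs to $\cU$, and its restriction to each network is a relabelling of that of $\theta$. So it has the same law. The two constructions are inverse to each other up to relabelling, which gives the bijection.

\paragraph{The criterion}
Assume \ref{c:conn} and its transpose, and take any gluing. Each set $\{q\}\times\cQ_2^m$ with $q\in\cQ_1^m$ lies in one class of $\cR$. Consecutive sets along a chain in \ref{c:conn} share a cell, so the whole row $q$ of $\cE$ lies in one class. The same holds for columns. The classes are thus unions of rows and unions of columns, and a gluing with $Q_1$ and $Q_2$ classes is trivial.

Assume also \ref{c:meet} and its transpose. If two rows $q\ne q'$ lay in one class, the cells $(q,r)$ and $(q',r)$ given by \ref{c:meet} would contradict \ref{g2}. The same holds for columns, so every gluing is trivial.

Conversely, suppose that \ref{c:conn} fails for $q$. The networks containing $q$ then split into two nonempty families with no column block in common. Splitting row $q$ accordingly gives a nontrivial gluing. If \ref{c:meet} fails for $q$ and $q'$, merging these two rows gives a nontrivial gluing. The transposed conditions are treated in the same way.\qed

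\end{document}
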